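# Efficient estimation carries over from regression to Markov chains with a spectral gap

Claude

*Autonomous unpublished manuscript*

Every Markov chain model has a companion regression model, in which the transitions are observed as independent pairs. We show that if a finite-dimensional parameter has an asymptotically linear estimate in the regression model, then it has one with the same influence function in the Markov chain model. In particular, efficient estimates for the chain exist whenever they exist for the regression. The chains are assumed to be stationary and absolutely regular, with an $L_2$ spectral gap. No transition density, smoothness, rate for the remainder or bound on the mixing time is needed. The gap cannot be dispensed with: every absolutely regular chain without one can be given marks for which the conclusion fails. Hence geometric $V$-uniform ergodicity is not enough. A local version, which uses only the transitions starting in a ball, holds for Harris recurrent chains with positive and suitably continuous transition densities, including null recurrent ones. The results are pointwise existence theorems, and the construction is not computationally efficient.

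*Keywords:* asymptotically linear estimate; efficient estimation; null recurrence; regeneration; sample splitting; semi-parametric models; spectral gap.

## 1. Introduction

Consider a stationary Markov chain $X_0,X_1,\dots$ on a state space $S$ with countably generated $\sigma$-field. Write $F$ for its marginal law and $M$ for its kernel. A model is a set $\mathcal M$ of such pairs $(F,M)$. Suppose each member determines a parameter $\theta\in\mathbb R^d$ and a function $h:S^2\to\mathbb R^d$ with mean zero and finite second moment under $F\otimes M$. We seek estimates $Z_n=z_n(X_0,\dots,X_n)$ such that, for every member of $\mathcal M$,

$$n^{1/2}\Big(Z_n-\theta-\frac1n\sum_{j=1}^n h(X_{j-1},X_j)\Big)\xrightarrow{P}0. \tag{1.1}$$

Efficient estimation is the case in which $h$ is the canonical gradient.

In the companion regression problem one observes *independent* pairs $Y_1,Y_2,\dots$ with law $F\otimes M$. There one seeks estimates $T_m$ such that, for every member of $\mathcal M$,

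$$m^{1/2}\Big(T_m(Y_1,\dots,Y_m)-\theta-\frac1m\sum_{j=1}^m h(Y_j)\Big)\xrightarrow{P}0. \tag{1.2}$$

The second problem is much better understood; see Bickel (1982), Schick (1986), Klaassen (1987) and Bickel *et al.* (1993). The two problems have the same information calculus (Wefelmeyer 1999; Bickel and Kwon 2001). Equality of the bounds does not say that they are attained in both, however, and estimates for chains have been constructed model by model.

Schick (2001) supplied the general tool for doing so. He showed that finitely many separated stretches of a chain may be treated as independent. Each stretch is still a Markov chain, so the bias of the estimated influence function must still be analysed under dependence. Recent work on cross-fitting with dependent data likewise assumes that the nuisance estimates behave well on those data (Semenova *et al.* 2023; Balkus *et al.* 2026; Ciganovic *et al.* 2026). Grama and Neumann (2006) proved local asymptotic equivalence of autoregression and regression in a smooth nonparametric model. We know of no earlier result that deduces (1.1) from (1.2) alone.

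The obvious approach is to thin the chain until it is close to an independent sample. Even under geometric mixing this leaves only about $n/\log n$ observations. The remainder in (1.2) is then $o_p((\log n/n)^{1/2})$, which is too large. Averaging over the thinned subsamples does not help, because the remainder may be a bias.

To state our result, let $\|\cdot\|$ be the norm of $L_2(F)$, write $Fg=\int g\,dF$, and set

$$\beta_j=\int F(dx)\sup_B|M^j(x,B)-F(B)|,\qquad \rho_j=\sup\{\|M^jg\|:Fg=0,\ \|g\|\le1\}.$$

We use two conditions.

**(B0)** $\beta_j\to0$.

**(G)** $\rho_j<1$ for some $j$.

The first is absolute regularity, the basic assumption of Schick (2001). The second is an $L_2$ spectral gap, and makes $\rho_j$ decay geometrically. Both hold for uniformly ergodic chains, for stationary Gaussian autoregressions, and for reversible geometrically ergodic chains (Roberts and Rosenthal 1997). Assumptions of this kind are common in efficiency theory; see Müller *et al.* (2008).

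Our main result, Theorem 4.3 with Corollary 4.4, is this: *if every member of $\mathcal M$ satisfies (B0) and (G), and (1.2) has a solution, then (1.1) has a solution.* Theorem 5.2 is a converse. Any chain that satisfies (B0) but not (G) underlies a model in which (1.2) has a solution while no estimate based on the chain is $\sqrt n$-consistent.

The proof splits the sample into a number of parts proportional to $n$. These parts are the regeneration tours of a skeleton chain, which are constructed in Section 2. The regeneration times are not observed. Bertail and Clémençon (2006) approximate them by estimating a transition density, which need not exist here. Section 3 avoids estimating them. It introduces a signed average over subsamples that is insensitive to a wrong guess of the tours, provided the true tours are respected as well.

Section 4 proves the main result and Section 5 the converse. Section 6 treats recurrent chains that need not be stationary. Section 7 draws the consequence for efficient estimation and gives an example.

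## 2. A regeneration result

Under (B0) and (G) the number

$$t_*=\min\{t\ge1:\beta_t\le1/8,\ \rho_t\le1/8\}$$

is finite. Both sequences are non-increasing, so the two inequalities hold exactly for $t\ge t_*$. We write $\Pi g=Fg$, and $\|R\|$ for the norm of a kernel $R$ as an operator on $L_2(F)$.

**Lemma 2.1.** *Let $t\ge t_*$. Then $\beta_{4tk}\le2(3/4)^k$ for all $k\ge1$. For each $\varepsilon>0$ there is an integer $k_\varepsilon$, depending on $\varepsilon$ only, such that*

$$M^{k_\varepsilon t}(x,dy)=s(x)\nu(dy)+R(x,dy),\qquad\|R\|\le\varepsilon, \tag{2.1}$$

*where $0\le s\le1$, $\nu$ is a probability measure and $R$ is a non-negative kernel.*

**Proof.** The common part of $F\otimes M^j$ and $F\otimes F$ has mass $1-\beta_j$ and a density $\kappa\le1$ with respect to $F\otimes F$. After changing $\kappa$ on a null set we have $M^j(x,dy)\ge\kappa(x,y)F(dy)$ for all $x$. Put

$$a(x)=1-\int\kappa(x,y)F(dy),\qquad b(z)=1-\int\kappa(y,z)F(dy),$$

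so that $Fa=Fb=\beta_j$. Let $u=(1-2a)_+$ and $v=(1-2b)_+$. Since $\kappa(x,y)\kappa(y,z)\ge\kappa(x,y)+\kappa(y,z)-1$,

$$M^{2j}(x,dz)\ge(1-a(x)-b(z))_+F(dz)\ge u(x)v(z)F(dz).$$

Let $R$ be the difference of the two extreme terms. We have $0\le1-u(x)v(z)\le\min\{1,2a(x)+2b(z)\}$, and therefore

$$\|R\|\le\|M^{2j}-\Pi\|+\Big(\iint(1-u(x)v(z))^2F(dx)F(dz)\Big)^{1/2}\le\rho_j^2+2\beta_j^{1/2}. \tag{2.2}$$

Thus $M^{2j}=s\otimes\nu+R$ with $s=uFv$ and $d\nu=v\,dF/Fv$.

First take $j=t$ and put $P=M^{2t}$. Then $\|R\|\le3/4$ and $\|d\nu/dF-1\|\le1$. Hence $\nu P^l$ is within $64^{-l}$ of $F$ in total variation. The identity

$$P^{2k}=\sum_{i<k}(R^is)\otimes(\nu P^{2k-1-i})+R^kP^k$$

now gives $\beta_{4tk}\le64^{-k}+FR^k1\le2(3/4)^k$. To obtain (2.1), apply (2.2) with $j=4tk$ and $k$ large. $\square$

Consider a stationary chain with the kernel (2.1). We use the splitting of Nummelin (1978) and Athreya and Ney (1978). In state $x$, with probability $s(x)$ a *cut* is made and the next state is drawn from $\nu$. Otherwise the chain moves according to $R$. The stretches between cuts are called *tours*. The tours following a cut are independent, identically distributed and independent of the past. Let $\xi$ denote one of them.

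**Lemma 2.2.** *Let $\varepsilon\le1/3$ and $\lambda=1/Fs$. Then $1\le\lambda\le3/2$ and, for $g\in L_2(F)$,*

$$E\sum_{x\in\xi}g(x)=\lambda Fg,\qquad E\Big(\sum_{x\in\xi}|g(x)|\Big)^2\le2\lambda Fg^2. \tag{2.3}$$

*A tour has length at least $l$ with probability at most $2\varepsilon^{l-1}$. The same bound holds for the stretch before the first cut.*

**Proof.** We have $FR^i1\le\varepsilon^i$, and in particular $Fs\ge1-\varepsilon$. Iterating $F=(Fs)\nu+FR$ gives $\sum_{i\ge0}\nu R^i=\lambda F$, which is the first formula. The second moment equals

$$\lambda Fg^2+2\lambda\sum_{i\ge1}F(|g|R^i|g|)\le\lambda\frac{1+\varepsilon}{1-\varepsilon}Fg^2.$$

The two tail probabilities are $\nu R^{l-1}1$ and $FR^{l-1}1$, and $\nu\le\lambda F$. $\square$

## 3. Splitting at unobserved times

Let $\varphi$ be a bounded measurable symmetric function of finite sequences in $S$, including the empty sequence. It takes values in a separable Hilbert space with norm $|\cdot|$. Given $x_1,\dots,x_\ell$ and $A\subset\{1,\dots,\ell\}$, put

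$$\Delta\varphi(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}\varphi(x_j:j\in B).$$

All partitions of $\{1,\dots,\ell\}$ below are partitions into intervals. A set is *sparse* for a partition if it meets each interval at most once. Fix $p=1/700$, and for two partitions define

$$\Psi(\mathcal P,\mathcal P')=\sum_{A\text{ sparse for }\mathcal P\text{ and }\mathcal P'}p^{|A|}\Delta\varphi(A). \tag{3.1}$$

This is symmetric in $\mathcal P$ and $\mathcal P'$. Adding a constant to $\varphi$ adds the same constant to $\Psi$.

If both partitions consist of singletons, $\Psi$ is the mean of $\varphi$ over a subsample that retains each point with probability $p$. In general each point still has weight $p$, but two points of the same interval never occur together. The price is that the subsamples may have negative weights. These are the weights of Shearer's (1985) construction for the Lovász local lemma; see Scott and Sokal (2005).

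Given an integer $N$, call $\mathcal P$ *admissible* if

$$\sum_{J\in\mathcal P,\ |J|\ge2}16^{|J|}\le N. \tag{3.2}$$

Adjoin a blank $\circ$ to $S$ and let $\Gamma=(1-p\lambda)\delta_\circ+p\lambda F$. By deleting blanks we may view $\varphi$ as a function on $(S\cup\{\circ\})^K$.

**Lemma 3.1.** *Let $x_1,\dots,x_\ell$ be the concatenation of $K$ independent copies $\xi_1,\dots,\xi_K$ of a tour satisfying (2.3), and let $\mathcal T$ be the partition into these tours. If $N/4\le K\le N$, then*

$$E\max_{\mathcal P\text{ admissible}}|\Psi(\mathcal T,\mathcal P)|^2\le4\int|\varphi|^2d\Gamma^K.$$

**Proof.** We may take the integral to be 1. For $B$ sparse for $\mathcal T$, let $I(B)\subset\{1,\dots,K\}$ index the tours that $B$ meets. Set

$$Y_B=\sum_{A\supset B,\ A\text{ sparse for }\mathcal T}p^{|A|}\Delta\varphi(A),\qquad V_I=\sum_{B:I(B)=I}|Y_B|^2.$$

We first show that

$$EV_I\le(8p)^r\Big/\binom Kr,\qquad r=|I|. \tag{3.3}$$

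By expanding in an orthonormal basis, it is enough to treat real $\varphi$. For $g\in L_2(\Gamma)$ let $g_0=g-g(\circ)$ on $S$, and define

$$\mathcal Ag=g(\circ)+p\sum_{x\in\xi}g_0(x),\qquad\mathcal Bg=(pg_0(x))_{x\in\xi}.$$

Since $p\lambda\le1/2$, we have $\operatorname{var}_\Gamma g\ge p\lambda Fg_0^2/2$. Hence (2.3) gives

$$E\mathcal Ag=\Gamma g,\qquad\operatorname{var}\mathcal Ag\le4p\operatorname{var}_\Gamma g,\qquad E|\mathcal Bg|^2\le4p\operatorname{var}_\Gamma g,$$

where $|\mathcal Bg|$ is the Euclidean norm. Also $\mathcal A1=1$ and $\mathcal B1=0$.

The array $(Y_B:I(B)=I)$ is obtained from $\varphi$ by applying $\mathcal B$ in the coordinates $i\in I$ and $\mathcal A$ in the others, using the tour $\xi_i$ in coordinate $i$. Let $\varphi=\sum_H\varphi_H$ be the Hoeffding decomposition under $\Gamma^K$. The image of $\varphi_H$ vanishes unless $H\supset I$. The remaining images are orthogonal, because $\mathcal A$ preserves both constants and centring. Each has second moment at most $(4p)^{|H|}\int\varphi_H^2d\Gamma^K$.

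By symmetry, $\int\varphi_H^2d\Gamma^K=a_j/\binom Kj$ for $|H|=j$, with $\sum_ja_j=1$. Thus

$$EV_I\le\sum_{j\ge r}(4p)^ja_j\frac{\binom{K-r}{j-r}}{\binom Kj}=\frac1{\binom Kr}\sum_{j\ge r}(4p)^j\binom jra_j.$$

As $\binom jr\le2^j$, this proves (3.3).

Next we expand in $\mathcal P$. The identity $1\{k\le1\}=\sum_j\binom kj(-1)^j(1-j)$ shows that the indicator of "$A$ is sparse for $\mathcal P$" equals $\sum_{B\subset A}c(B)$, where

$$c(B)=\prod_{J\in\mathcal P}(-1)^{|B\cap J|}(1-|B\cap J|).$$

Consequently $\Psi(\mathcal T,\mathcal P)=\sum_{r=0}^K\Psi_r$, where $\Psi_r$ is the sum of $c(B)Y_B$ over the sets $B$ of size $r$ that are sparse for $\mathcal T$. If $c(B)\ne0$, then $B$ has at least two points in every interval of $\mathcal P$ that it meets. In particular $\Psi_1=0$. The term $\Psi_0=Y_\emptyset$ does not depend on $\mathcal P$, and $E|\Psi_0|^2\le1$ by (3.3).

Let $2\le r\le K$ and put

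$$e_r=\sum_{k\le r/2}\frac{N^k}{k!}\le\Big(\frac{2eN}r\Big)^{r/2}.$$

For $|I|=r$, let $w(I)$ be the sum of $\prod_D4^{-\operatorname{diam}D}$ over all decompositions of $I$ into disjoint sets $D$ of size at least 2. There are at most $K2^{i-1}$ subsets of $\{1,\dots,K\}$ with diameter $i\ge1$, and $\sum_iK2^{i-1}4^{-i}\le N$. Hence

$$\sum_{|I|=r}w(I)\le e_r. \tag{3.4}$$

Suppose $B$ contributes to $\Psi_r$. The non-empty sets $I(B\cap J)$, $J\in\mathcal P$, form such a decomposition of $I(B)$, with diameters less than $|J|$. So $1/w(I(B))\le\prod4^{|J|}$, the product being over the intervals that $B$ meets. There are at most $r/2$ of these. Moreover $c(B)^2\le\prod(|J|-1)^2\le\prod2^{|J|}$, and there are at most $2^{|J|}$ choices for $B\cap J$. By (3.2),

$$\sum_{|B|=r}\frac{c(B)^2}{w(I(B))}\le e_r.$$

The Cauchy–Schwarz inequality therefore gives $|\Psi_r|^2\le e_r\sum_{|I|=r}w(I)V_I$. This bound does not depend on $\mathcal P$. From (3.3), (3.4) and $\binom Kr\ge(K/r)^r$ we get

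$$E\max_{\mathcal P}|\Psi_r|^2\le e_r^2\Big(\frac{8pr}K\Big)^r\le(64ep)^r\le4^{-r}.$$

Minkowski's inequality completes the proof. $\square$

The lemma says that, if $\varphi$ is concentrated near a point, the symmetric matrix $\Psi(\mathcal P,\mathcal P')$ has a row all of whose entries are near that point. We do not know which row it is. But every other row shares an entry with it, and that is enough.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $m,n,t$ be positive integers with $m\le cn/t$, let $T:S^m\to\mathbb R$ be measurable, and let $L(u)=\min\{1,|u|/\eta\}$ with $\eta>0$. Then there is a statistic $Z=z(X_1,\dots,X_n)$, depending only on $T,n,t$ and $\eta$, such that*

$$EL(Z-\theta)\le C\Big(\int L(T-\theta)\,dF^m+\frac tn\Big)$$

*for every real $\theta$ and every stationary chain with $t_*\le t$.*

**Proof.** Take $\varepsilon=10^{-6}$ and $c=1/(5600k_\varepsilon)$. Keep every $(k_\varepsilon t)$th observation. This leaves $N=\lfloor n/(k_\varepsilon t)\rfloor\ge5600m$ observations from a stationary chain with kernel (2.1). Number them $1,\dots,N$.

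Let $\Phi(u)\in L_2(\mathbb R)$ be the indicator of $[u/\eta,u/\eta+1]$. Then $|\Phi(u)|=1$ and $|\Phi(u)-\Phi(v)|^2=2L(u-v)$. For a sequence of length at least $m$, let $\varphi$ be the average of $\Phi(T)$ over all ordered choices of $m$ distinct positions. For shorter sequences let $\varphi=0$.

A *window* is an interval $\{a,\dots,b\}$ with $1<a\le N/4$ and $3N/4\le b<N$. There are at least $N/5$ choices for each end point. For each window:

1. Form the matrix (3.1) over the admissible partitions of the window.
2. Take the first row, in a fixed order, whose set of entries has the smallest diameter. Let $W$ be its diagonal entry.
3. Let $Z_{a,b}$ be the first rational $z$, in a fixed enumeration, with $|W-\Phi(z)|\le\inf_u|W-\Phi(u)|+1/N$.

Let $Z$ be the lower median of the $Z_{a,b}$.

Let $\mathcal E$ be the event that the cuts induce an admissible partition of $\{1,\dots,N\}$. The sum in (3.2) is bounded by a sum of $N$ independent variables $16^l1\{l\ge2\}$, where $l$ is the length of the initial stretch or of a tour. By Lemma 2.2 their first two moments are at most $1/2$. Chebyshev's inequality gives $P(\mathcal E^c)\le2/N$.

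Call a window *good* if there are cuts immediately before and after it. On $\mathcal E$, at most $N/256$ of the $N-1$ transitions are not cuts, since $16^l\ge256(l-1)$ for $l\ge2$. So at least nine tenths of the windows are good. Each good window consists of $K$ complete tours with $N/4\le K\le N$, and its partition $\mathcal T$ into tours is admissible.

For a good window put $D=\max_{\mathcal P}|\Psi(\mathcal T,\mathcal P)-\Phi(\theta)|$. On $\mathcal E$ the row $\mathcal T$ belongs to the matrix and has diameter at most $2D$. The selected row $\hat{\mathcal P}$ therefore has diameter at most $2D$ as well. It contains the entry $\Psi(\hat{\mathcal P},\mathcal T)=\Psi(\mathcal T,\hat{\mathcal P})$, so $|W-\Phi(\theta)|\le3D$. It follows that $|\Phi(Z_{a,b})-\Phi(\theta)|\le6D+1/N$, and

$$L(Z_{a,b}-\theta)\le36D^2+N^{-2}.$$

At least half of the windows satisfy $|Z_{a,b}-\theta|\ge|Z-\theta|$. On $\mathcal E$, at least two fifths of all windows do so and are good. Hence

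$$L(Z-\theta)1_{\mathcal E}\le\frac{C_1}{N^2}\Big(1+\sum_a\sum_{N/4\le K\le N}1\{\text{cut before }a\}D_{a,K}^2\Big), \tag{3.5}$$

where $C_1$ is absolute and $D_{a,K}$ is $D$ computed from the $K$ tours starting at $a$.

Given a cut before $a$, Lemma 3.1 applies to $\varphi-\Phi(\theta)$. Under $\Gamma^K$ the number of non-blank entries is binomial with mean at least $pN/4\ge2m$. By Jensen's and Chebyshev's inequalities,

$$E(D_{a,K}^2\mid\text{cut before }a)\le4\Big(2\int L(T-\theta)\,dF^m+\frac{16}{pN}\Big).$$

Take expectations in (3.5), add $P(\mathcal E^c)$, and use $1/N\le2k_\varepsilon t/n$. $\square$

**Remark.** If $T$ depends measurably on an auxiliary variable, then so does $Z$. The construction evaluates $T$ on all subsamples of size $m$, so it proves existence and is not meant as an algorithm.

## 4. From independent observations to chains

Theorem 3.2 loses a constant factor in the sample size and needs a bound on $t_*$. We shall remove the first defect by applying the theorem only to the remainder in (1.2). The second is removed by the next lemma. For related estimates of mixing coefficients see Khaleghi and Lugosi (2023).

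**Lemma 4.1.** *There are statistics $\hat t_n$ of $X_1,\dots,X_n$ such that $P(\hat t_n=t_*)\to1$ for every stationary chain satisfying (B0) and (G).*

**Proof.** Fix a countable algebra generating the $\sigma$-field. We have $\beta_t\le1/8$ if and only if

$$P((X_0,X_t)\in D)-(F\otimes F)(D)\le1/8$$

for all finite unions $D$ of rectangles with sides in the algebra. We have $\rho_t\le1/8$ if and only if

$$\operatorname{cov}(f(X_0),g(X_t))\le(Ff^2+Fg^2)/16$$

for all rational-valued simple functions $f,g$ over the algebra. Thus $t\ge t_*$ is equivalent to countably many inequalities $q_i(t)\le0$, where each $q_i$ is a known polynomial in finitely many probabilities $P(X_0\in A,X_t\in B)$.

Let $\hat q_i(t)$ result from inserting relative frequencies. Since $\sum\rho_j<\infty$, these frequencies have variance $O(1/n)$ uniformly in $A$ and $B$. After multiplying each polynomial by a known positive constant, we may assume that

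$$E|\hat q_i(t)-q_i(t)|\le C_t2^{-i}n^{-1/2},\qquad n\ge2t,$$

where $C_t$ depends on the chain and on $t$ but not on $i$.

Let $\hat t_n$ be the least $t\le n/2$ such that $\hat q_i(t)\le n^{-1/4}$ for all $i$, or 1 if there is none. By Markov's inequality, $t_*$ is rejected with probability $O(n^{-1/4})$. Each of the finitely many $t<t_*$ has some $q_i(t)>0$, and is rejected with probability tending to 1. $\square$

From now on we consider estimates $T_m$ such that, for independent $Y_j$ with law $F$,

$$m^{1/2}\Big(T_m(Y_1,\dots,Y_m)-\theta-\frac1m\sum_{j=1}^mh(Y_j)\Big)\xrightarrow{P}0,\qquad Fh=0,\quad F|h|^2<\infty. \tag{4.1}$$

The idea of recovering $h$ from $T_m$ is due to Klaassen (1987). We give a version that needs no uniformity.

**Lemma 4.2.** *Let $d=1$. From $T_k$ and $2k^3$ independent observations with law $F$ one can construct a random bounded function $\hat h_k$ such that $\operatorname{var}_F(\hat h_k-h)\to0$ in probability whenever (4.1) holds.*

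**Proof.** Let $\psi=\tanh$, and put

$$W=k^{1/2}\big(T_k(Y_1,\dots,Y_k)-T_k(Y_{k+1},\dots,Y_{2k})\big),\qquad V=k^{-1/2}\sum_{j\le k}(h(Y_j)-h(Y_{k+j})).$$

By (4.1), $\psi(W)-\psi(V)\to0$ in $L_2$. For a square-integrable function $f$ of $Y_1,\dots,Y_{2k}$ let

$$Hf(y)=k^{-1/2}\sum_{j\le k}E(f\mid Y_j=y).$$

Then $\operatorname{var}_FHf\le\sum_j\operatorname{var}E(f\mid Y_j)\le\operatorname{var}f$. Hence $\operatorname{var}_F(H\psi(W)-H\psi(V))\to0$.

Put $V'=V-k^{-1/2}h(Y_1)$. Up to an additive constant, $H\psi(V)(y)$ equals

$$k^{1/2}E\big(\psi(V'+k^{-1/2}h(y))-\psi(V')\big).$$

This is bounded by $|h(y)|$ and converges to $\gamma h(y)$, where $\gamma>0$ is the mean of $\psi'$ under $N(0,2Fh^2)$. Thus $\operatorname{var}_F(H\psi(W)-\gamma h)\to0$.

Divide the observations into $k^2$ groups of size $2k$. In each group, compute $\psi(W)$ with $y$ in place of the $j$th observation, sum over $j\le k$, and divide by $k^{1/2}$. Let $\hat g(y)$ be the average over the groups. It is unbiased for $H\psi(W)(y)$ and has variance at most $1/k$. The average $\hat\gamma$ of $\psi'(W)$ over the groups is positive and consistent for $\gamma$. Take $\hat h_k=\hat g/\hat\gamma$. $\square$

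**Theorem 4.3.** *Suppose that every member of $\mathcal M$ satisfies (B0) and (G), and that $\langle T_m\rangle$ satisfies (4.1) for every member. Then there are estimates $Z_n=z_n(X_1,\dots,X_n)$ such that, for every member,*

$$n^{1/2}\Big(Z_n-\theta-\frac1n\sum_{j=1}^nh(X_j)\Big)\xrightarrow{P}0.$$

**Proof.** We may work coordinatewise, so let $d=1$. By Lemma 4.1 it suffices to construct, for each fixed $t$, estimates that work whenever $t_*\le t$. We then use the one with $t=\hat t_n$.

Let $k=\lfloor n^{1/13}\rfloor$ and $l=2k^4+k$. Compute $\hat h=\hat h_k$ from the $2k^3$ observations $X_k,X_{2k},\dots,X_{2k^4}$. Separating these one at a time, as in Lemma 2.1 of Schick (2001), changes the joint law by at most $2k^3\beta_k$ in total variation. This tends to 0 by our Lemma 2.1. We may therefore treat them as independent of each other and of $(X_{l+1},\dots,X_n)$.

Let $m=\lfloor c(n-l)/t\rfloor$, and put

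$$T'(y_1,\dots,y_m)=T_m(y_1,\dots,y_m)-\frac1m\sum_{j=1}^m\hat h(y_j),\qquad\theta'=\theta-F\hat h,\qquad g=\hat h-F\hat h-h.$$

By Lemma 4.2, $\|g\|\to0$ in probability. Under $F^m$, the difference $T'-\theta'$ is the remainder in (4.1) minus the sample mean of $g$. The ratio $n/m$ is bounded. So, with $\eta=n^{-1/2}$ in the definition of $L$,

$$\int L(T'-\theta')\,dF^m\xrightarrow{P}0.$$

Apply Theorem 3.2 to $T'$ and $X_{l+1},\dots,X_n$, conditionally on $\hat h$. It yields a statistic $Z'$ with $Z'-\theta'=o_p(n^{-1/2})$. Set

$$Z_n=Z'+\frac1{n-l}\sum_{j>l}\hat h(X_j).$$

Then

$$Z_n-\theta-\frac1{n-l}\sum_{j>l}h(X_j)=(Z'-\theta')+\frac1{n-l}\sum_{j>l}g(X_j).$$

Given $\hat h$, the last average is centred and has variance at most $(1+2\sum_j\rho_j)\|g\|^2/(n-l)$. It is therefore $o_p(n^{-1/2})$. Finally, $l=o(n^{1/2})$, so the averages of $h$ over $l<j\le n$ and over $1\le j\le n$ differ by $o_p(n^{-1/2})$. $\square$

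**Corollary 4.4.** *Suppose that every member of $\mathcal M$ satisfies (B0) and (G). If (1.2) has a solution, then so has (1.1).*

**Proof.** The pairs $(X_{j-1},X_j)$ form a stationary Markov chain with marginal law $F\otimes M$. Its coefficients at lag $j+1$ are at most $\beta_j$ and $\rho_j$. Apply Theorem 4.3 to this chain. $\square$

## 5. Necessity of the spectral gap

A chain without a gap has small sets that it enters much less often than an independent sample would. Write $e(A)=P(X_0\notin A,X_1\in A)$. The last step of the next proof is the usual argument for Cheeger's inequality (Lawler and Sokal 1988).

**Lemma 5.1.** *If (B0) holds and (G) fails, then for each $\delta>0$ there is a set $A$ with $0<F(A)\le\delta$ and $e(A)\le\delta F(A)$.*

**Proof.** Fix an integer $b\ge256$, and choose $j\ge b$ with $2b\beta_j^{1/2}\le1/4$. Since $\rho_j=1$, there is a centred $g$ with $\|g\|=1$ and $\|M^jg\|\ge3/4$. The truncation $g_1=g1\{|g|\le b\}$ satisfies $\|(M^j-\Pi)g_1\|\le2b\beta_j^{1/2}$. Hence $f=|g-g_1|$ satisfies

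$$\|f\|\le1,\qquad Ff\le1/b,\qquad\|M^jf\|\ge\|(M^j-\Pi)(g-g_1)\|\ge1/2.$$

Let $u=\sum_{i=0}^{b-1}M^if$. The summands are non-negative and have norm at least $1/2$. Thus $\|u\|^2\ge b/4$, while $Fu\le1$ and $\|u-Mu\|\le2$.

The function $v=(u-b^{1/4})_+$ has $F(v>0)\le b^{-1/4}$ and $\|v\|\ge\|u\|/2$. Moreover,

$$E(v(X_1)-v(X_0))^2\le E(u(X_1)-u(X_0))^2=2F(u(u-Mu))\le4\|u\|.$$

For the level sets $A_z=\{v^2>z\}$ we obtain

$$\int_0^\infty e(A_z)\,dz\le E|v^2(X_1)-v^2(X_0)|\le4\|u\|^{1/2}\|v\|,\qquad\int_0^\infty F(A_z)\,dz=\|v\|^2.$$

So some $A_z$ of positive measure has $e(A_z)/F(A_z)\le8\|u\|^{-1/2}\le12b^{-1/4}$. Take $b$ large. $\square$

By *marking* a chain we mean passing to $(X_j,W_j)$, where the $W_j$ are conditionally independent given the chain and the conditional law of $W_j$ depends on the chain only through $X_j$. The marked process is again a stationary Markov chain. It inherits (B0) and geometric $V$-uniform ergodicity.

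**Theorem 5.2.** *Suppose $(F,M)$ satisfies (B0) but not (G). Then there is a model consisting of markings of this chain, and a real parameter $\theta$, such that (1.2) has a solution but no estimate based on the marked chain is $\sqrt n$-consistent at every member of the model.*

**Proof.** For sets $A_k$ with $a_k=F(A_k)>0$, put

$$u_k=ka_k^{-1/2},\qquad n_k=\lceil k^4/a_k\rceil,\qquad v_k=kn_k,$$

and let $n_0=v_0=1$. By Lemma 5.1 the sets can be chosen successively so that

$$u_k>v_{k-1},\qquad(n_{k-1}+1)a_k\le2^{-k},\qquad n_ke(A_k)\le1/k.$$

Let $g(u)=u_k$ if $u_k<u\le v_k$ for some $k$, and $g(u)=u$ otherwise. This function is non-decreasing. Almost every $x$ lies in only finitely many $A_k$. Let $v(x)=v_k$ for the largest such $k$, and $v(x)=1$ if there is no largest.

The model is indexed by $(\mu,\zeta)\in\mathbb R\times[0,1)$, and $\theta=\mu+\zeta$. Take $G_j\sim N(\mu,1)$, and $U_j$ with $P(U_j>u)=1/u$ for $u\ge1$, all independent of each other and of the chain. Set $V_j=\max\{g(U_j),v(X_j)\}$. The mark $W_j$ consists of $G_j$, $V_j$ and the first $\lceil\log_2V_j\rceil$ binary digits of $\zeta$.

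Consider $m$ independent observations of the marked state. We claim that $m^{-1/2}\max V_j\to\infty$ in probability. With probability tending to 1 we have $\max U_j\ge m^{3/4}$, and then $\max V_j\ge g(m^{3/4})$. This settles the claim unless $u_k<m^{3/4}\le v_k$ for some $k$, and such $k$ tend to infinity with $m$. There are two cases.

- If $m\le k/a_k$, then $g(m^{3/4})=u_k\ge(km)^{1/2}$.
- If $m>k/a_k$, the sample meets $A_k$ with probability at least $1-e^{-k}$, and then $\max V_j\ge v_k\ge m^{3/4}$.

The claim follows, so the marks determine $\zeta$ up to $o_p(m^{-1/2})$. Adding the sample mean of the $G_j$ gives an estimate of $\theta$. Applied to the second members of the pairs, it solves (1.2) with influence function $G_1-\mu$.

Now observe the marked chain up to time $n_k$. The probability that it visits $\bigcup_{i\ge k}A_i$, or that some $U_j$ exceeds $v_k$, is at most

$$a_k+n_ke(A_k)+2^{-k}+2/k\to0.$$

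Outside this event all $V_j$ are at most $u_k$. The data then depend on $\zeta$ only through a dyadic interval of length at least $1/(2u_k)$. For any estimates $Z_n$, any $\mu$ and any $b>0$, it follows that

$$\int_0^1P_{\mu,\zeta}\big(n_k^{1/2}|Z_{n_k}-\theta|\le b\big)\,d\zeta\le4bu_kn_k^{-1/2}+o(1)\le4b/k+o(1).$$

By Fatou's lemma, for almost every $\zeta$ the integrand has lower limit 0 for all integers $b$. For these $\zeta$, the sequence $n^{1/2}(Z_n-\theta)$ is not tight. $\square$

**Remark.** Geometric $V$-uniform ergodicity, condition (B3) of Schick (2001), does not imply (G); see Kontoyiannis and Meyn (2012). For a simple example take the states 0 and $(k,i)$, $1\le i\le k$. From 0 the chain stays put with probability $1/2$ and moves to $(k,k)$ with probability $2^{-k-1}$. It then runs through $(k,k-1),\dots,(k,1)$ and returns to 0. The drift condition holds with $V(0)=1$ and $V(k,i)=(3/2)^i$. For $k>j$ the events $\{X_0=(k,k)\}$ and $\{X_j=(k,k-j)\}$ coincide, so $\rho_j=1$. Hence (B3) cannot replace (G) in Corollary 4.4.

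## 6. Recurrent chains

The failure in Section 5 is caused by rarely visited sets. If the regression estimate works for a design confined to a ball, no global mixing condition is needed, nor even a stationary distribution. Let $S$ be a Euclidean space, and assume the following.

**(R)** The kernel $M$ is Harris recurrent and has a positive Lebesgue density $q(x,y)$. The map $x\mapsto M(x,\cdot)$ is continuous in total variation.

This holds in the three examples of Schick (2001). It also holds for null recurrent chains such as a centred random walk on the line with a positive step density.

Fix a closed ball $C$ of positive radius. Let $\sigma_1<\sigma_2<\cdots$ be the times of the visits to $C$, and put $Y_j^C=(X_{\sigma_j},X_{\sigma_j+1})$. Let $F_C$ be the normalized restriction to $C$ of the invariant measure. It is the stationary law of $\langle X_{\sigma_j}\rangle$ (Meyn and Tweedie 1993, Chapter 10).

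**Theorem 6.1.** *Suppose that every kernel in a model satisfies (R). Suppose also that, for every such kernel, $\langle T_m\rangle$ satisfies (1.2) for independent pairs with law $F_C\otimes M$, with a centred square-integrable influence function $h_C$. Then there are estimates $Z_n$ based on $Y_1^C,\dots,Y_n^C$ such that*

$$n^{1/2}\Big(Z_n-\theta-\frac1n\sum_{j=1}^nh_C(Y_j^C)\Big)\xrightarrow{P}0$$

*for every kernel in the model and every initial distribution.*

**Proof.** The kernel of $\langle X_{\sigma_j}\rangle$ dominates $M(x,\cdot\cap C)$. The function

$$(x,x')\mapsto\int_C\min\{q(x,y),q(x',y)\}\,dy$$

is positive and continuous on $C^2$, and so is bounded away from 0. Thus this kernel is a strict contraction in total variation, and $\langle X_{\sigma_j}\rangle$ is uniformly ergodic. By the strong Markov property, $\langle Y_j^C\rangle$ is a uniformly ergodic Markov chain with stationary law $F_C\otimes M$.

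Uniform ergodicity gives (B0). It gives (G) by interpolation between $L_1$ and $L_\infty$. Theorem 4.3 therefore applies to the stationary version of $\langle Y_j^C\rangle$.

For a general initial law, discard the first $\lfloor n^{1/3}\rfloor$ pairs before computing the estimate. The chain can be coupled with its stationary version so that they agree after an almost surely finite time. The two estimates then coincide with probability tending to 1, and the two averages of $h_C$ differ by $O_p(1/n)$. $\square$

**Remark.** Here $n$ counts visits to $C$. The other transitions are not used, so we do not claim efficiency for the whole path.

## 7. Consequences for semi-parametric models

Let the model be specified through the kernel, and let $\theta=\theta(M)$. We adopt the usual framework (Wefelmeyer 1999). At each $M$ there is a linear space of scores $s\in L_2(F\otimes M)$ with $\int M(x,dy)s(x,y)=0$. Along the corresponding paths $\theta$ is differentiable, and both the chain and the regression with design $F$ are locally asymptotically normal with the norm of $L_2(F\otimes M)$. The companion regression model consists of laws $G\otimes M$, where the design $G$ varies independently of $M$.

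**Corollary 7.1.** *In this framework, suppose that every member of the model satisfies (B0) and (G). If some estimate of $\theta$ is regular and efficient in the regression model at each of the laws $F\otimes M$, then some estimate is regular and efficient throughout the Markov chain model.*

**Proof.** Varying the design contributes scores that depend on $x$ only. They are orthogonal to the scores for $M$, and $\theta$ is constant along them. The two models therefore have the same canonical gradient. In either model, an estimate is regular and efficient if and only if it is asymptotically linear with this gradient (Bickel *et al.* 1993; Wefelmeyer 1999). Apply Corollary 4.4. $\square$

We close with an example in which the remainder has no rate to spare. Section 4 of Schick (2001) estimates the innovation variance of a first-order autoregression with a Lipschitz, possibly unbounded, autoregression function. Consider instead a stationary process of order $k$,

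$$X_j=r(X_{j-1},\dots,X_{j-k})+\varepsilon_j.$$

The innovations are independent of the past, with mean zero, variance $\sigma^2$, finite fourth moment and a common positive continuous density. The function $r$ is bounded and satisfies $|r(x)-r(y)|\le B\,\omega(|x-y|_\infty)$. Here $B$ is unknown, and $\omega$ is a known non-decreasing function with $\omega(\delta)=o(\delta^{k/4})$ as $\delta\to0$.

**Corollary 7.2.** *In this model there are estimates $Z_n$ with $Z_n=n^{-1}\sum_{j=1}^n\varepsilon_j^2+o_p(n^{-1/2})$.*

**Proof.** The chain of $k$ consecutive values is uniformly ergodic, since its $k$-step density is bounded below on the unit cube, uniformly in the starting point. By Corollary 4.4 it suffices to treat $m$ independent regression observations.

Choose $\delta_m=(b_m/m)^{1/k}$, with $b_m\to\infty$ so slowly that $\delta_m\to0$ and $m^{1/2}\omega(\delta_m)^2\to0$. Divide $\mathbb R^k$ into cubes of side $\delta_m$, and let $D$ be the number of cubes containing a covariate. A fixed ball meets $o(m)$ cubes, so $D=o_p(m)$.

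Let $H$ be the orthogonal projection of $\mathbb R^m$ that subtracts the mean within each cube. Write $y=\mathbf r+\boldsymbol\varepsilon$ for the vector of responses, and set $T_m=y^\top Hy/(m-D)$, or 0 if $D=m$. We have $|H\mathbf r|^2\le mB^2\omega(\delta_m)^2=o(m^{1/2})$. Given the covariates, $\mathbf r^\top H\boldsymbol\varepsilon$ is centred with variance $\sigma^2|H\mathbf r|^2$, and $\boldsymbol\varepsilon^\top(I-H)\boldsymbol\varepsilon$ has mean $D\sigma^2$ and variance $O(D)$. Hence

$$y^\top Hy-(m-D)\sigma^2=\sum_{j=1}^m(\varepsilon_j^2-\sigma^2)+o_p(m^{1/2}),$$

which gives (1.2). $\square$

For $k=1$ this covers every Hölder exponent above $1/4$, the threshold familiar from independent data (Shen *et al.* 2020). It also covers moduli that improve on $\delta^{1/4}$ arbitrarily slowly. In the autoregression the cubes to which the observations are assigned depend on the innovations, but no calculation involving that dependence was needed.
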